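# Berkson Errors without Deconvolution: Estimating Demand from Posted Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Surveys often record the price level in a household's market instead of the price the household paid. Standard corrections for this Berkson error converge at logarithmic rates when the error is normal, and they assume that the price paid is unrelated to tastes. We show that both drawbacks disappear when the prices posted by the market's $k$ sellers are observed, even though the seller used is not. Posted prices are an exogenous market level plus independent deviations, subject to regularity and overlap conditions. Each household buys where its full unit cost is lowest. Its consideration set and access costs may depend on its tastes in any way.

When the price distribution is known, closed-form weights estimate the distribution of demand at the rate $(k/n)^{s/(2s+1)}$, where $n$ is the sample size and $s$ measures smoothness. With normal deviations this is the minimax rate in both $n$ and $k$, for $k$ up to $n$ divided by a power of $\log n$. When households buy the cheapest offer in a consideration set, a second estimator attains this rate, for known smoothness bounds, without knowledge of the price distribution. It also gives finite-sample confidence intervals. Cost minimization is essential: if households choose arbitrarily among $r\ge2$ sellers, the minimax rate in the normal model deteriorates to $(k^r/n)^{s/((r+1)s+1)}$ over a corresponding range of $k$.

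**JEL:** C14, C21, D12, D83

**Keywords:** consumer demand, nonseparable models, Berkson errors, consumer search, minimax rates.

## 1 Introduction

A household survey may report how much gasoline was bought without reporting where, or at what price. The researcher then assigns each household the price level $P$ of its county. Blundell, Horowitz and Parey (2019), henceforth BHP, study the resulting model
$$
Q=G(P+\epsilon,Y,U). \tag{1}
$$
Here $Q$ is quantity, $Y$ is income, $U$ is unobserved heterogeneity, and $\epsilon$ is a Berkson error, independent of the other variables. They fit a normal distribution for $\epsilon$ to station-level prices, and estimate a flexible parametric version of $G$ by maximum likelihood. The correction more than doubles several of their estimates of deadweight loss.

Two obstacles stand in the way of a nonparametric version of this approach. The first is statistical. Recovering $G$ from (1) is a deconvolution problem, and with normal errors the best rates of convergence are logarithmic (Meister, 2010). The second is economic. Households choose where to buy, and heavy users have more reason to compare prices. The distribution of $\epsilon$ is then not that of posted prices, and $\epsilon$ is not independent of $U$. In that case the distributions of $(Q,P)$ and of posted prices do not identify demand.

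This paper removes both obstacles by using station-level data differently. We retain the list of prices posted in each household's market, which we call the *menu*. We do not need to know which of these prices was paid. Under the assumptions of Section 2, an explicit function of the menu reproduces, in expectation, the kernel weight that one would use if the transaction price were observed.

This is not an immediate consequence of having more data. With heterogeneous access costs, the distribution of $Q$ given the menu depends on $k$ prices and has no additive structure. A nonparametric regression on the menu would face a $k$-dimensional problem. Cost minimization reduces the dimension to one.

Table 1 summarizes the results. The exponent $s/(2s+1)$ is the one for regression on a correctly measured, exogenous price (Stone, 1980). Not knowing the seller divides the effective sample size by $k$. Search has no further effect on the rate.

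**Table 1: Optimal rates for the distribution of demand at a given price**

| Prices observed | Choice of seller | Root mean squared error |
|---|---|---|
| Market level only | Random, as in BHP | No better than $(\log n)^{-s/2}$ |
| Market level only | Cost minimizing | Not identified |
| Level and menu | Random | $(k/n)^{s/(2s+1)}$ |
| Level and menu | Cost minimizing, related to tastes | $(k/n)^{s/(2s+1)}$ |
| Level and $m\ge1$ sampled prices | Cost minimizing, related to tastes | $(k^2/(mn))^{s/(2s+1)}$ |
| Level and menu | Any rule among $r\ge2$ sellers, with demand decreasing in price | $(k^r/n)^{s/((r+1)s+1)}$ |

*Note:* Price deviations are normal, the price distribution is known, and the overlap and smoothness conditions of Section 3 hold. Upper and lower bounds match when $k$, $k^2/m$ or $k^r$, respectively, is below $n$ by a power of $\log n$. See Theorems 1, 3 and 4.

Earlier nonparametric work on Berkson errors uses a known or estimable error distribution (Delaigle, Hall and Qiu, 2006) or an instrument (Schennach, 2013). Both approaches take the error to be independent of the outcome disturbance. The factor $k$ has precedents for exogenously formed groups. Busa-Fekete et al. (2023) obtain it as an upper bound in learning from label proportions, and Delaigle and Meister (2011) study regression with pooled responses. In those problems no agent selects the group member that determines the outcome.

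The closest identification result known to us is that of Fosgerau and Ranjan (2017). They recover an additive random utility model from the probability of choosing within a subset of the alternatives. The connection is that, when demand slopes down, buying at most $q$ is like choosing an outside option. Our identity is a relative of the Williams–Daly–Zachary symmetry of such models (McFadden, 1981). Bhattacharya and Martin (2026) identify welfare under unobserved consideration sets from choice probabilities, which our data do not supply. We also use integration by parts against a score, as in Stein (1981) and Härdle and Stoker (1989). What is new here is the weighting identity under unobserved choice of seller, the rates that it yields uniformly in $k$, and the exact cost of dropping cost minimization.

Section 2 sets out the model. Section 3 develops the estimators, and Section 4 gives lower bounds. Section 5 treats deadweight loss, and Section 6 concludes. Proofs are in the Appendix.

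## 2 Berkson Errors and the Demand Model

### 2.1 Posted Prices and the Choice of Seller

We hold income fixed until Section 5. Seller $j$ posts the price
$$
P_j=P+e_j,\qquad j=1,\dots,k,
$$
measured in logs or in levels. A household has tastes $U$, of any dimension, and access costs $A=(A_1,\dots,A_k)$. Each $A_j$ lies in $(-\infty,\infty]$, and at least one is finite. The household's seller and quantity are
$$
J=\arg\min_j\,(P_j+A_j),\qquad Q=G(P_J+A_J,U), \tag{2}
$$
where $G$ is measurable. The Berkson error is $\epsilon=e_J$. None of $J$, $P_J$, $A$ and $U$ is observed.

**Assumption 1.**

(i) $P,e_1,\dots,e_k$ and $(U,A)$ are mutually independent.

(ii) $P$ has density $g$. The $e_j$ have a common absolutely continuous density $f$, with score $\ell=f'/f$ on $\{f>0\}$.

(iii) The data are an i.i.d. sample of $n$ households, each with its own market.

Ties in (2) have probability zero. The joint distribution of $(U,A)$ is unrestricted. The model covers three leading cases.

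*Random assignment.* One seller, drawn independently of $U$, has $A_j=0$, and all others have $A_j=\infty$. This gives model (1).

*Consideration sets.* Here $A_j=0$ for $j$ in a set $S$, and $A_j=\infty$ otherwise. The set may depend on $U$. Examples are the informed and uninformed buyers of Varian (1980), the fixed-sample search of Burdett and Judd (1983), and buying from the cheapest station on one's commute.

*Differentiated sellers.* Finite $A_j$ represent unit costs of travel or inconvenience, in the spirit of Hanemann (1984). The choice probabilities may be logit, probit, or any other additive random utility form. The substantive restriction is that the same full cost governs both the seller and the quantity.

### 2.2 The Object of Interest

We wish to estimate
$$
H(q\mid x)=\Pr\{G(x+A_J,U)\le q\}. \tag{3}
$$
This is the distribution of demand if every household kept its seller and that seller charged $x$. In the first two cases above, $A_J=0$ and $H$ is the distribution function of $G(x,U)$. If $U$ is also uniform on $[0,1]$ and $G$ is strictly increasing in $U$, then $H$ is the inverse demand function $G^{-1}$ that BHP estimate.

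Without the menu, $H$ is not identified, even if $f$ is known. To see this, let $f$ be $N(0,\sigma^2)$, let $\epsilon_1=e_1$ and $\epsilon_2=\min(e_1,e_2)$, and let $\epsilon_1',\epsilon_2'$ be independent copies. In one population everybody uses seller 1 and has demand $U_0-\epsilon_2'-x$. In another, everybody uses the cheaper of sellers 1 and 2 and has demand $U_0-\epsilon_1'-x$. The distribution of $(Q,P)$ is the same in both. Mean demand at any given price differs by $\sigma/\sqrt\pi$.

## 3 Estimation

### 3.1 A Closed-Form Estimator

Fix the price $x$. In this subsection $f$, $g$ and $k$ are known. We observe $Q$, $P$, and the prices of a set $O$ of $m\ge1$ sellers. The set $O$ is a simple random sample, drawn independently of everything else. The full menu corresponds to $m=k$. Put
$$
N=k^2/m .
$$

**Assumption 2 (overlap).** With $\gamma(e)=\sup\{1/g(p):|p-x|\le 1+|e|\}$,
$$
\Gamma=E\big[(1+|e_1|)\{1+\ell(e_1)^2\}\gamma(e_1)\big]<\infty .
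$$

The number 1 in the definition of $\gamma$ only fixes the unit of price. The assumption holds if $f$ has bounded support and finite Fisher information, and $g$ is bounded away from zero on a sufficiently long interval around $x$. If $P$ and $e_1$ are normal, it holds whenever $P$ has the larger variance. BHP report standard deviations of 0.057 for the assigned log price and, on average, 0.034 within counties.

For $s\ge1$ let $d=\lceil s\rceil-1$. Let $\Sigma(s,L)$ be the set of functions on $\mathbb R$ whose $d$th derivative is Hölder continuous with exponent $s-d$ and constant $L$.

**Assumption 3.** $H(q\mid\cdot)\in\Sigma(s,L)$ for every $q$.

Let $K$ be a continuously differentiable kernel supported on $[-1,1]$. It integrates to one, and its moments of orders $1,\dots,d$ vanish. For $0<h\le1$ write $K_h(z)=K(z/h)/h$. Let $b$ and $B$ be the density and distribution function of the uniform law on $[-1,1]$. Define
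$$
V(p,e)=\int_{-\infty}^{p+e-x}K_h(z)\,dz-B(p-x),\qquad
\psi(p,e)=K_h(p+e-x)+V(p,e)\,\ell(e),
$$
and
$$
W=\frac1{g(P)}\Big\{b(P-x)+\frac km\sum_{j\in O}\psi(P,P_j-P)\Big\}. \tag{4}
$$
The estimator is
$$
\hat H(q\mid x)=\frac1n\sum_{i=1}^nW_i\,I(Q_i\le q).
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) For every $G$, every distribution of $(U,A)$ and every $q$,*
$$
E[W\,I(Q\le q)]=\int K_h(z-x)H(q\mid z)\,dz. \tag{5}
$$

*(ii) $EW^2\le CN/h$.*

*(iii) If Assumption 3 also holds, $N\le n$ and $h=(N/n)^{1/(2s+1)}$, then*
$$
E\sup_q|\hat H(q\mid x)-H(q\mid x)|^2\le C\,(N/n)^{2s/(2s+1)} .
$$

*The constants depend only on $\Gamma$, $K$, $s$ and $L$.*

The identity (5) has a simple explanation. A small rise in one posted price affects only that seller's customers. Those who switch are indifferent, so their quantities do not jump. The weight $W$ measures the response to a price change at every seller, with the size of each change depending on that seller's price. Summing over sellers picks out each household exactly once, at the price it paid.

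The terms of the sum in (4) are independent and have mean zero given $P$. Their variances therefore add, which accounts for the factor $k$ when $m=k$. No characteristic function is inverted. Even one sampled price per market gives a polynomial rate for fixed $k$.

Parts (i) and (ii) need neither smoothness nor monotonicity of demand. They also apply conditionally on covariates. This accommodates regional differences in dispersion, or a control variable for an endogenous price level, provided Assumptions 1 and 2 hold conditionally.

Quantile demand is obtained by rearrangement, as in Chernozhukov, Fernández-Val and Galichon (2010). Suppose the $\tau$ quantile $G_\tau(x)$ of $H(\cdot\mid x)$ lies in a known interval $[q_-,q_+]$. Set
$$
\hat G_\tau(x)=q_-+\int_{q_-}^{q_+}I\{\hat H(q\mid x)<\tau\}\,dq. \tag{6}
$$
Suppose also that $|H(q\mid x)-\tau|\ge c\,|q-G_\tau(x)|$ on that interval. Then $\hat H-\tau$ has the same sign as $q-G_\tau$ whenever $|q-G_\tau|>\sup_q|\hat H-H|/c$. Hence
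$$
|\hat G_\tau(x)-G_\tau(x)|\le c^{-1}\sup_q|\hat H(q\mid x)-H(q\mid x)|. \tag{7}
$$

### 3.2 An Unknown Price Distribution

In the consideration-set model we can dispense with knowledge of $f$ and $g$, and with observation of $P$. Let $P_{i(1)}\le\dots\le P_{i(k)}$ be the sorted menu of household $i$.

Fix $q$ and an integrable function $\lambda\ge0$. Let $\mathcal H$ consist of the functions $\phi\in\Sigma(s,L)$ with values in $[0,1]$ and $|\phi'|\le\lambda$. For $w\in\mathbb R^n$ define
$$
\beta(w)=\max_{1\le j\le k}\ \sup_{\phi\in\mathcal H}\Big|\sum_{i=1}^nw_i\,\phi(P_{i(j)})-\phi(x)\Big| .
$$
Let $\hat w$ minimize the strictly convex function $\beta(w)^2+\|w\|^2/4$, and set
$$
\tilde H=\sum_{i=1}^n\hat w_i\,I(Q_i\le q).
$$
The weights make every rank of the menu resemble the price $x$ at once. This is a minimax linear estimator in the sense of Donoho (1994) and Armstrong and Kolesár (2018). As in Hirshberg and Wager (2021), we bound its risk by comparison with infeasible weights.

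**Theorem 2.** *In the consideration-set model, suppose that $\Pr\{G(\cdot,U)\le q\mid S\}\in\mathcal H$ for every $S$, and that households are sampled i.i.d.*

*(i) If the menu is exchangeable and independent of $(U,S)$, then the interval*
$$
\tilde H\pm\Big\{\beta(\hat w)+\|\hat w\|\sqrt{\tfrac12\log(2/\alpha)}\Big\}
$$
*contains $H(q\mid x)$ with probability at least $1-\alpha$, for all $n$ and $k$.*

*(ii) If Assumptions 1 and 2 hold and $k\le n$, then the root mean squared error of $\tilde H$ and the expected length of the interval are at most $C(k/n)^{s/(2s+1)}$. The constant depends only on $\Gamma$, $s$, $L$, $\int\lambda$ and $\alpha$.*

## 4 Optimal Rates

In this section $f$ is the $N(0,\sigma^2)$ density, $f$ and $g$ are known, and $n\ge3$. The *minimax risk* over a class of models is the smallest worst-case root mean squared error for estimating $H(q\mid x)$ at a fixed $(q,x)$.

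### 4.1 The Cost of Not Observing the Seller

**Theorem 3.** *Consider random assignment, with $U$ uniform, $G$ strictly increasing in $U$ and nonincreasing in price, and Assumptions 1 and 3. For $0\le m\le k$, the minimax risk is at least*
$$
c\,\min\big\{(N/n)^{s/(2s+1)},\ (\log n)^{-s/2}\big\}.
$$
*Here $N=\infty$ if $m=0$, and $c>0$ depends only on $s$, $L$ and $\sigma$.*

The case $m=0$ is the model of BHP, and it gives the familiar logarithmic bound. When $N\le n/(\log n)^{s+1/2}$, the bound matches Theorem 1. It is proved in the submodel without search, so allowing search does not change the optimal rate. The proof also applies to the class of Theorem 2 if $\lambda(z)$ is at least a positive multiple of $1/(1+z^2)$. The constant then depends on that multiple and on $x$.

### 4.2 The Role of Cost Minimization

BHP find empirically that a restriction from consumer theory makes their estimates less sensitive to Berkson errors. In our setting the value of one such restriction can be calculated exactly.

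Fix $r\ge2$, and let $k\ge r$. Each household has a nonempty set $S$ of at most $r$ sellers. It chooses $J\in S$ by an arbitrary rule, which may depend on $U$, $S$, $P$, the prices in $S$, and a randomizing variable $\zeta$. Then $Q=G(P_J,U)$, where $G$ is nonincreasing in price. Assumption 1 holds with $(U,S,\zeta)$ in place of $(U,A)$. We observe $P$ and the full menu. The target is $H(q\mid x)=\Pr\{G(x,U)\le q\}$, and it satisfies Assumption 3.

**Theorem 4.** *Suppose $g$ is bounded away from zero on $[x-1,x+1]$ and $k^r\le n$. Put $\rho=(k^r/n)^{s/((r+1)s+1)}$. The minimax risk in this model lies between*
$$
c\,\min\{\rho,(\log n)^{-s/2}\}\qquad\text{and}\qquad C\rho ,
$$
*where $c$ and $C$ are positive and do not depend on $n$ or $k$.*

For Lipschitz demand, the rate is $(k/n)^{1/3}$ when households take the cheapest of their $r$ offers, whatever the value of $r$. It is $(k^r/n)^{1/(r+2)}$ when we know only that they take one of them. Downward-sloping demand does not prevent this curse of dimensionality. Cost minimization does.

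## 5 Estimating the Welfare Loss of Taxation

We now restore income and consider the welfare measure used by BHP and by Hausman and Newey (1995). Let $Q=G(P_J,Y,U)$ in the consideration-set model. Here $U$ is uniform and independent of $Y$, and $G$ is strictly increasing in $U$. Write $G_\tau(x,y)=G(x,y,\tau)$ and $H(q\mid x,y)=\Pr\{G(x,y,U)\le q\}$.

With variables in levels, the expenditure path and the deadweight loss of a price rise from $x_0$ to $x_1$ are given by
$$
y'(x)=G_\tau(x,y(x)),\quad y(x_0)=y_0,\qquad
\mathrm{DWL}=y(x_1)-y_0-(x_1-x_0)\,G_\tau(x_1,y(x_1)).
$$
With variables in logs, these expressions change by smooth transformations and the argument is the same.

**Assumption 4.** Let $\mathcal Y$ be a compact interval with the expenditure path in its interior.

(i) Assumption 1 holds conditionally on $Y$, with the same known $f$. The joint density $g(p,y)$ of $(P,Y)$ is known.

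(ii) Assumption 2 holds uniformly over $x\in[x_0,x_1]$, with $\sup_{y\in\mathcal Y}1/g(p,y)$ in place of $1/g(p)$.

(iii) $H(q\mid\cdot,\cdot)$ is jointly Hölder smooth of order $s>1$, uniformly in $q$.

(iv) On $[x_0,x_1]\times\mathcal Y$, the function $G_\tau$ is Lipschitz, and the conditions for (7) hold with fixed $q_-$, $q_+$ and $c$.

Replace $1/g(P)$ in (4) by $K_h(Y-y)/g(P,Y)$, and obtain $\hat G_\tau(x,y)$ from (6). Define $\hat y(x)=y_0$ for $x\le x_0$, and
$$
\hat y(x)=y_0+\int_{x_0}^x\hat G_\tau\big(z,\hat y(z-1/n)\big)\,dz\qquad\text{for }x>x_0 .
$$
The small delay makes $\hat y$ well defined. Substituting $\hat y$ and $\hat G_\tau$ in the formula for DWL gives $\widehat{\mathrm{DWL}}$.

**Theorem 5.** *Let Assumption 4 hold, let $N/n\to0$, and take $h=(N/n)^{1/(2s+2)}$. Then*
$$
\widehat{\mathrm{DWL}}-\mathrm{DWL}=O_p\big\{(N/n)^{s/(2s+2)}\big\}.
$$

The exponent is the usual one for a regression on price and income without measurement error. The consideration set may depend on both income and tastes.

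## 6 Conclusions

The severe ill-posedness of the Berkson model comes from replacing a finite list of prices by its distribution. When the list is retained and households minimize cost, demand can be estimated with the error-free exponent, even if the error is chosen by the household and related to its tastes. In terms of rates, $k$ households with an unrecorded seller are worth one household with a recorded, exogenous price.

The approach has limits. Posted prices must be exogenous, and they must be those in force when the purchase was made. The station data used by BHP postdate their survey, so our estimators cannot be applied to their sample. Consideration sets may not respond to prices, which excludes sequential search with a reservation price. Our rates also treat each household as coming from a separate market. Relaxing these last two restrictions is an open problem.

## References

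Armstrong, T. B., and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Bhattacharya, D., and R. J. Martin (2026). Unobserved consideration and consumer welfare. arXiv:2611.07774.

Blundell, R., J. Horowitz and M. Parey (2019). Estimation of a heterogeneous demand function with Berkson errors. arXiv:1811.10690.

Burdett, K., and K. L. Judd (1983). Equilibrium price dispersion. *Econometrica* 51.

Busa-Fekete, R. I., H. Choi, T. Dick, C. Gentile and A. Muñoz Medina (2023). Easy learning from label proportions. arXiv:2302.03115.

Chernozhukov, V., I. Fernández-Val and A. Galichon (2010). Quantile and probability curves without crossing. *Econometrica* 78.

Delaigle, A., P. Hall and P. Qiu (2006). Nonparametric methods for solving the Berkson errors-in-variables problem. *Journal of the Royal Statistical Society B* 68.

Delaigle, A., and A. Meister (2011). Nonparametric regression analysis for group testing data. *Journal of the American Statistical Association* 106.

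Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Fosgerau, M., and A. Ranjan (2017). A note on identification in discrete choice models with partial observability. MPRA Paper 76800.

Hanemann, W. M. (1984). Discrete/continuous models of consumer demand. *Econometrica* 52.

Härdle, W., and T. M. Stoker (1989). Investigating smooth multiple regression by the method of average derivatives. *Journal of the American Statistical Association* 84.

Hausman, J. A., and W. K. Newey (1995). Nonparametric estimation of exact consumers surplus and deadweight loss. *Econometrica* 63.

Hirshberg, D. A., and S. Wager (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

McFadden, D. (1981). Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press.

Meister, A. (2010). Nonparametric Berkson regression under normal measurement error and bounded design. *Journal of Multivariate Analysis* 101.

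Schennach, S. M. (2013). Regressions with Berkson errors in covariates: a nonparametric approach. *Annals of Statistics* 41.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics* 8.

Varian, H. R. (1980). A model of sales. *American Economic Review* 70.

## A Appendix

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, $k$, $m$ or $h$. We write $e=(e_1,\dots,e_k)$. For a function $Z$ of one observation, $\nu_nZ=n^{-1}\sum_iZ_i-EZ$.

### A.1 Two Lemmas

We first record some properties of the weights. The function $V$ is bounded by $1+\int|K|$. Both $V(p,e_j)$ and $\psi(p,e_j)$ vanish when $|p-x|>1+|e_j|$.

Since $\gamma\ge\gamma(0)>0$, Assumption 2 gives $E[(1+|e_1|)|\ell(e_1)|]<\infty$. Therefore $f'$ is integrable, $f$ vanishes at $\pm\infty$, and $\int E|\psi(p,e_1)|\,dp<\infty$. Also,
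$$
\psi(p,u)f(u)=\frac{\partial}{\partial u}\{V(p,u)f(u)\}\quad\text{for a.e. }u,\qquad\text{so that}\quad E\psi(p,e_1)=0. \tag{8}
$$

Finally, $\gamma(e_j)<\infty$ almost surely. Hence the expression in braces in (4) vanishes almost surely at each $p$ with $g(p)=0$. Division by $g(P)$ thus turns an expectation over $P$ into an integral over $\mathbb R$.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Let $\mu:\mathbb R^k\to\mathbb R$ be Lipschitz. Suppose there is a measurable index $J(e)$ such that $\partial\mu/\partial e_j=I\{J(e)=j\}$ almost everywhere, for every $j$. Then for every bounded measurable $t$,*
$$
E[W\,t(P+\mu(e))]=E\int K_h(z-x)\,t\big(z+\mu(e)-e_{J(e)}\big)\,dz .
$$

*Proof.* Averaging over $O$ reduces the claim to the case $m=k$. Each side is the integral of $t$ against a finite signed measure. It therefore suffices to take $t$ smooth with compact support.

Fix $p$ and the coordinates other than $e_j$. By (8), integration by parts in $e_j$ gives
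$$
E[\psi(p,e_j)\,t(p+\mu)]=-E[V(p,e_j)\,t'(p+\mu)\,I(J=j)] .
$$
Sum over $j$ and integrate over $p$. Neither $J$ nor $\mu$ depends on $p$, so we may integrate by parts in $p$ with $e$ fixed:
$$
\begin{aligned}
\int E\Big[\sum_j\psi(p,e_j)\,t(p+\mu)\Big]dp
&=-E\int V(p,e_J)\,t'(p+\mu)\,dp\\
&=E\int\{K_h(p+e_J-x)-b(p-x)\}\,t(p+\mu)\,dp .
\end{aligned}
$$
The term $b(P-x)$ in (4) cancels the second term in braces. Substituting $z=p+e_J$ completes the proof. ∎

**Lemma 2.** *If $(Z_i,T_i)$ are i.i.d. real pairs and $EZ^2<\infty$, then*
$$
E\sup_v|\nu_n\{Z\,I(T\le v)\}|^2\le16\,EZ^2/n .
$$

*Proof.* Let $\xi_i$ be independent random signs. Symmetrization bounds the left side by $4E\sup_v|n^{-1}\sum_i\xi_iZ_iI(T_i\le v)|^2$. Condition on the data and order the observations by $T_i$. The sums are then partial sums of a martingale. Doob's $L^2$ inequality supplies another factor of 4. ∎

### A.2 Proof of Theorem 1

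(i) Condition on $(U,A)$. Apply Lemma 1 with $\mu(e)=\min_j(e_j+A_j)$ and $t(z)=I\{G(z,U)\le q\}$. Then $\mu(e)-e_J=A_J$, and averaging over $(U,A)$ gives (5).

(ii) Given $P$ and $O$, the summands in (4) are independent. By (8) they have mean zero. Therefore
$$
EW^2=\int_{\{g>0\}}\frac{b(p-x)^2+N\,E\psi(p,e_1)^2}{g(p)}\,dp .
$$
We have $\int b(p-x)^2/g(p)\,dp\le\gamma(0)/2\le\Gamma$. The two parts of $\psi$ satisfy
$$
E\int\frac{K_h(p+e_1-x)^2}{g(p)}\,dp\le\frac{E\gamma(e_1)}h\int K^2
$$
and
$$
E\int\frac{V(p,e_1)^2\ell(e_1)^2}{g(p)}\,dp\le C\,E[(1+|e_1|)\ell(e_1)^2\gamma(e_1)] .
$$
Since $N\ge1$ and $h\le1$, these bounds give $EW^2\le CN/h$.

(iii) By (5) and Taylor's theorem, the bias is at most $Ch^s$, uniformly in $q$. By Lemma 2 and part (ii), the expected squared supremum of the stochastic term is at most $CN/(nh)$. The stated bandwidth balances the two terms. ∎

### A.3 Proof of Theorem 2

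(i) Break ties at random. By exchangeability, the vector of ranks is independent of the sorted menu. Let $R$ be the lowest rank among the sellers in $S$. Then $(U,S,R)$ is independent of the sorted menu, and $R$ is independent of $U$ given $S$. The price paid is $P_{(R)}$.

Write $\phi_S(z)=\Pr\{G(z,U)\le q\mid S\}$, so that $H(q\mid x)=E\phi_S(x)$. Given the sorted menus, the bias of $\tilde H$ is
$$
E_{S,R}\Big[\sum_i\hat w_i\,\phi_S(P_{i(R)})-\phi_S(x)\Big].
$$
Its absolute value is at most $\beta(\hat w)$. The indicators $I(Q_i\le q)$ are conditionally independent. By Hoeffding's inequality, $\tilde H$ differs from its conditional mean by more than $v$ with probability at most $2\exp(-2v^2/\|\hat w\|^2)$. This proves the coverage claim.

(ii) The conditional mean squared error is at most $\beta(\hat w)^2+\|\hat w\|^2/4$. The squared length of the interval is at most a constant times the same quantity.

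Let $w_i^\circ=W_i/n$, with $m=k$ and $h=(k/n)^{1/(2s+1)}$. These weights depend on unknown quantities. Nevertheless, in every sample,
$$
\beta(\hat w)^2+\|\hat w\|^2/4\le\beta(w^\circ)^2+\|w^\circ\|^2/4 .
$$
Theorem 1(ii) gives $E\|w^\circ\|^2\le Ck/(nh)$.

To bound $\beta(w^\circ)$, apply Lemma 1 with $\mu(e)$ equal to the $j$th order statistic of $e$. For every $j$ and every $\phi\in\mathcal H$,
$$
E[W\phi(P_{(j)})]=\int K_h(z-x)\phi(z)\,dz=\phi(x)+O(h^s).
$$
Moreover, $\phi(z)=\phi(\infty)-\int\phi'(v)I(z\le v)\,dv$. Hence
$$
\beta(w^\circ)\le Ch^s+|\nu_nW|+\int\lambda(v)\max_j\big|\nu_n\{W\,I(P_{(j)}\le v)\}\big|\,dv .
$$
For fixed $v$, the event $P_{(j)}\le v$ says that at least $j$ prices are at most $v$. These events are nested in $j$, so Lemma 2 applies to the maximum, with no factor depending on $k$. Minkowski's inequality now gives
$$
\{E\beta(w^\circ)^2\}^{1/2}\le Ch^s+\Big(1+4\int\lambda\Big)(EW^2/n)^{1/2}\le Ch^s .
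$$
This proves (ii). ∎

### A.4 Proofs of the Lower Bounds in Theorems 3 and 4

*A pair of demand functions.* Fix the quantity $q_0$ at which $H$ is to be estimated. Let $F:\mathbb R\to[1/4,3/4]$ be increasing. At price $z$, let demand be uniform on $[q_0-1,q_0]$ with probability $F(z)$, and uniform on $(q_0,q_0+1]$ otherwise. Let $G(z,u)$ be the $u$ quantile of this law.

Then $G$ is strictly increasing in $u$ and nonincreasing in $z$, and $H(q_0\mid z)=F(z)$. For every $q$, the function $H(q\mid\cdot)$ is affine in $F$ with slope in $[0,1]$. Assumption 3 therefore holds if $F\in\Sigma(s,L)$.

Let $\chi$ be a smooth probability density supported in $[1,2]$, and put $\omega(u)=\int\chi(t)e^{\mathrm itu}\,dt$. The function $\omega$ and its derivatives decrease rapidly, $|\omega|\le1$, and $\omega(0)=1$. For $h\le1$ define
$$
F_0(z)=\tfrac12+\kappa\arctan(z-x),\qquad
\Delta(z)=\theta h^s\operatorname{Re}\omega\big((z-x)/h\big),\qquad F_1=F_0+\Delta .
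$$
Choose $\kappa>0$ small enough that $F_0\in\Sigma(s,L/2)$ and $F_0$ takes values in $[3/8,5/8]$. Since $s\ge1$,
$$
|\Delta'(z)|\le C\theta F_0'(z). \tag{9}
$$
For small $\theta>0$, not depending on $h$, both $F_0$ and $F_1$ are admissible.

In the models below, the seller is chosen independently of $U$. Given the observed prices, $I(Q\le q_0)$ is then Bernoulli, with mean $T_0$ or $T_1$ in $[1/4,3/4]$. Given this indicator and the prices, $Q$ has the same law in both models. The Kullback–Leibler divergence between the two samples is thus at most $6nE(T_1-T_0)^2$.

If this is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. Le Cam's two-point argument then shows that the minimax risk is at least $c\Delta(x)=c\theta h^s$. It remains to choose $h$.

*Theorem 3.* Put $\bar\Delta(p)=E\Delta(p+e_1)$. The normal characteristic function gives $|\bar\Delta|\le\theta h^se^{-\sigma^2/(2h^2)}$. Under random assignment,
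$$
T_1-T_0=\bar\Delta(P)+\frac1k\sum_{j\in O}\{\Delta(P_j)-\bar\Delta(P)\}.
$$
The density $f$ is bounded and $\int\Delta^2=C\theta^2h^{2s+1}$. Hence
$$
nE(T_1-T_0)^2\le C\theta^2\big\{ne^{-\sigma^2/h^2}+nh^{2s+1}/N\big\}.
$$
Take $h=\min\{1,(N/n)^{1/(2s+1)},\sigma/\sqrt{2\log n}\}$. The right side is at most $C\theta^2$, and a small fixed $\theta$ completes the proof. ∎

*Theorem 4.* Each household draws a uniformly random ordered $r$-tuple of distinct sellers. Let $p_1,\dots,p_r$ be their prices, with minimum $p_-$ and maximum $p_+$. Put $\delta=h^s\le h$ and
$$
D(p_1,\dots,p_r)=\theta\delta\operatorname{Re}\Big[\overline{\omega\big((p_1-x)/h\big)}\prod_{j=2}^r\omega\big((p_j-p_1)/\delta\big)\Big].
$$

In model 0, demand is given by $F_0$, and the household pays $p_-$ or $p_+$ with equal probability. In model 1, demand is given by $F_1$. The household randomizes between $p_-$ and $p_+$ so that $Q\le q_0$ has probability
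$$
\tfrac12\{F_0(p_-)+F_0(p_+)\}+D(p_1,\dots,p_r).
$$
Such a randomization exists if
$$
\big|D-\tfrac12\{\Delta(p_-)+\Delta(p_+)\}\big|\le\tfrac12\{F_1(p_+)-F_1(p_-)\}. \tag{10}
$$

To verify (10), write $R_0=F_0(p_+)-F_0(p_-)$. By (9), $\Delta$ varies by at most $C\theta R_0$ on $[p_-,p_+]$. The right side of (10) is therefore at least $(1-C\theta)R_0/2$. Also,
$$
|D-\Delta(p_1)|\le\frac{C\theta\min(\delta,\,p_+-p_-)}{1+(p_1-x)^2}\le C\theta R_0 .
$$
The last step holds because $[p_-,p_+]$ contains an interval of length $\min(\delta,p_+-p_-)\le1$ that includes $p_1$. Thus (10) holds for small $\theta$.

Now $T_1-T_0$ is the average of $D$ over all ordered tuples. In the Fourier representation of $D$, the frequency of every coordinate has absolute value at least $1/h$. Averaging any one coordinate over $P+e_j$ therefore gives a function bounded by $\theta\delta e^{-\sigma^2/(2h^2)}$.

Expand $E[(T_1-T_0)^2\mid P]$ as an average over pairs of tuples. If the two tuples contain different sets of sellers, average first over a seller that belongs to only one of them. Such a pair contributes at most $\theta^2e^{-\sigma^2/(2h^2)}$. A fraction $1/\binom kr\le(r/k)^r$ of the pairs contain the same set. Each of these contributes at most $E[D^2\mid P]\le C\theta^2h\delta^{r+1}$. Hence
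$$
nE(T_1-T_0)^2\le C\theta^2\big\{ne^{-\sigma^2/(2h^2)}+nh^{(r+1)s+1}/k^r\big\}.
$$
Take $h=\min\{(k^r/n)^{1/((r+1)s+1)},\sigma/\sqrt{2\log n}\}$ and a small fixed $\theta$. ∎

### A.5 Proof of the Upper Bound in Theorem 4

Let $h\le1$ and $\delta=h^s$. For $|z-x|\le h$ define
$$
\Lambda_j(z)=\frac{I(|P_j-z|\le\delta)}{2\delta f(e_j)},\qquad
W_z=\sum_{M\subset\{1,\dots,k\},\ |M|\le r}\ \prod_{j\in M}\{\Lambda_j(z)-1\},
$$
and
$$
W^*=\frac{b(P-x)}{g(P)}\int K_h(z-x)W_z\,dz .
$$
The estimator is $n^{-1}\sum_iW_i^*I(Q_i\le q)$. Given $P$, the $\Lambda_j(z)$ are independent with mean one.

*Bias.* Condition on $(P,U,S,\zeta)$. The quantity $Q$ then depends only on the prices in $S$. Terms of $W_z$ with $M\not\subset S$ contribute nothing to $E[W_zI(Q\le q)]$. The remaining terms sum to $\prod_{j\in S}\Lambda_j(z)$.

This product is the likelihood ratio of a law under which every price in $S$ is within $\delta$ of $z$. Since $G$ is nonincreasing in price,
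$$
H(q\mid z-\delta)\le E\Big[\frac{b(P-x)}{g(P)}W_z\,I(Q\le q)\Big]\le H(q\mid z+\delta).
$$
A function in $\Sigma(s,L)$ with values in $[0,1]$ is Lipschitz, with a constant depending only on $s$ and $L$. The bias is therefore at most $C(\delta+h^s)\le Ch^s$.

*Variance.* Let $\eta=E[\Lambda_1(z)\Lambda_1(z')\mid P]-1$. Then
$$
E[W_zW_{z'}\mid P]=\sum_{i=0}^r\binom ki\eta^i .
$$
If $|z-z'|>2\delta$, then $\eta=-1$. Otherwise $|\eta|\le C/\delta$ on the event $|P-x|\le1$, because $f$ is bounded away from zero on $[-3,3]$. Integrating over $z$ and $z'$ gives
$$
EW^{*2}\le Ck^r\big(1+\delta^{1-r}/h\big).
$$

The mean squared error is thus at most $C\{h^{2s}+k^r/(nh^{(r-1)s+1})\}$. Taking $h=(k^r/n)^{1/((r+1)s+1)}$ completes the proof. ∎

### A.6 Proof of Theorem 5

Apply Theorem 1(i) conditionally on $Y$. For $|y-y(x)|\le h$ and large $n$,
$$
E\hat H(q\mid x,y)=\iint K_h(z-x)K_h(v-y)H(q\mid z,v)\,dz\,dv=H(q\mid x,y)+O(h^s),
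$$
uniformly in $q$, $x$ and $y$. As in Theorem 1(ii), the weight has second moment at most $CN/h^2$. So does $h$ times its derivative with respect to $y$.

Write the weight at $y$ as its value at $y(x)$ plus the integral of its derivative. Lemma 2 and Minkowski's inequality give
$$
E\sup_q\ \sup_{|y-y(x)|\le h}|\hat H(q\mid x,y)-H(q\mid x,y)|^2\le C\{h^{2s}+N/(nh^2)\}\le Ch^{2s}.
$$
Define
$$
\mathcal E(x)=\sup_{|y-y(x)|\le h}|\hat G_\tau(x,y)-G_\tau(x,y)| .
$$
By (7), $E\,\mathcal E(x)^2\le Ch^{2s}$ uniformly in $x$. Hence $\mathcal E(x_1)$ and $\int_{x_0}^{x_1}\mathcal E$ are both $O_p(h^s)$.

Let $\pi(x)=|\hat y(x)-y(x)|$. The path $\hat y$ is Lipschitz, because $\hat G_\tau\in[q_-,q_+]$. Up to the first point at which $\pi$ reaches $h/2$, we therefore have $|\hat y(z-1/n)-y(z)|\le h$ for large $n$. On that range,
$$
\pi(x)\le\int_{x_0}^x\{\mathcal E(z)+C\pi(z)+C/n\}\,dz .
$$
Gronwall's inequality gives $\pi\le C(\int_{x_0}^{x_1}\mathcal E+1/n)=O_p(h^s)$ there. Since $s>1$, this bound is $o_p(h)$. With probability tending to one, $\pi$ never reaches $h/2$, and the bound holds on all of $[x_0,x_1]$. On that event,
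$$
|\widehat{\mathrm{DWL}}-\mathrm{DWL}|\le C\{\pi(x_1)+\mathcal E(x_1)\}=O_p(h^s).
$$
This proves the theorem. ∎
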